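# The Width of Set-Valued Control Function Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued control functions bound causal effects when the selection equation cannot be inverted. This paper determines how wide the bounds are when the sets are small, and how far they can be tightened. We study an ordered treatment whose levels have conditional probabilities $O(h)$. The outcome is either additive with a common Lipschitz control function, or rank invariant and smooth. For a binary instrument that rescales the treatment by a factor $1+O(h)$, the bounds of Han and Kaido have worst-case width of order one. If the instrument is independent of the control, the sharp bounds have worst-case width of order $h\log(1/h)$. Under this independence, the best width that can be guaranteed is of order $h^{1/2}$ over binary instruments with nested supports and positive unimodal compliance weights of polynomially bounded ratio. Over a class of regular first stages it is of order $h^{2/3}$, and the worst case occurs at an intermediate instrument strength. In a rounded index model with $M\ge3$ instrument values, badly approximable shifts and separated cutoffs, independence improves the exact order from $h^{(M-2)/(M-1)}$ to $h^{(2M-4)/(2M-3)}$.

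## 1 Introduction

With a continuous treatment, a control variable can be recovered by inverting a monotone selection equation (Newey, Powell and Vella, 1999; Imbens and Newey, 2009). Under rank invariance, even a binary instrument can then identify the entire structural function (D'Haultfœuille and Février, 2015; Torgovitsky, 2015). Treatments such as years of schooling are discrete, however, and reveal only an interval that contains the control. Han and Kaido (2024), henceforth HK, call this interval a *set-valued control function* and characterize the resulting bounds.

When the treatment has many levels, the intervals are short, and one may expect the bounds to be about as short. This paper shows when that expectation fails, and by how much. We compare two worst-case widths. The first, $W_C$, is that of HK's bounds, which use only that the control is contained in its interval. The second, $W_I$, is that of the sharp bounds when the instrument is also independent of the control. HK invoke this independence to identify the selection equation, but their inequalities make no further use of it. Our lower bounds come from observationally equivalent structures, so no method can improve on them under the stated assumptions.

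We begin with an additive outcome equation whose control function is Lipschitz and common to all treatment levels. Let the intervals have length $O(h)$. The table reports orders as $h\to0$.

| First stage | $W_C$ | $W_I$ |
|---|---|---|
| Binary instrument, nested supports, positive unimodal compliance weights of polynomially bounded ratio | $1$ in the worst design | $h^{1/2}$ in the worst design |
| Proportional design (Example 1), strength $\varepsilon\le h$ | $1$ | $h\log(1/h)$ |
| Same, $\varepsilon=h^{2/3}$ | $h^{1/3}\log(1/h)$ | $h^{2/3}$ |
| Same, $\varepsilon$ fixed | $h\log(1/h)$ | $h\log(1/h)$ |
| Rounded index, $M\ge3$ values, badly approximable shifts, separated cutoffs | $h^{\frac{M-2}{M-1}}$ | $h^{\frac{2M-4}{2M-3}}$ |

Three conclusions follow. First, HK's bounds can stay wide while every interval shrinks to a point, and independence can tighten them by a factor of order $1/(h\log(1/h))$. Second, even the sharp bounds can be polynomially wider than the intervals. Third, their width is not monotone in the strength of the instrument. The same orders hold in a smooth rank-invariant nonseparable model.

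This paper contributes to the literature on triangular models with discrete treatments. Chesher (2005) and Jun, Pinkse and Xu (2011) bound the structural function at given quantiles of the unobservables under monotonicity restrictions. Angrist and Imbens (1995) show that a binary instrument identifies one weighted average of the effects of an ordered treatment, and Vohra and Goldin (2024) bound cumulative effects. The moment equalities implied by independence are standard. They underlie the bounds of Mogstad, Santos and Torgovitsky (2018) and, for ordered treatments, Rose and Shem-Tov (2021). Tan, Blanchet and Syrgkanis (2026) use the full outcome distribution, and Liu (2026) studies discretized covariates. To our knowledge, neither the rate at which control function bounds approach point identification as the treatment grid is refined, nor a matching lower bound, was known.

We borrow from D'Haultfœuille and Février (2015) and Torgovitsky (2015) the idea of linking treatment levels by repeatedly switching the instrument. The use of dense orbits with three or more instrument values is due to the former. Ishihara (2021) derives bounds under shape restrictions when their conditions fail. With a continuous treatment every link is exact. Here every link carries an error, and the problem is to find how the errors accumulate.

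## 2 Setup

Let $D\in\{1,\dots,K\}$ be an ordered treatment, $Z$ a finitely supported instrument, and $Y=Y(D)$ the outcome. We suppress covariates. Write $F_z(k)=P(D\le k\mid Z=z)$ and $p_{kz}=F_z(k)-F_z(k-1)$. Ordered selection on a scalar rank $V$ gives the set-valued control function
$$\mathbf V(k,z)=[F_z(k-1),F_z(k)].$$
We call this interval a *cell* if $p_{kz}>0$, and assume that every level has a cell. The collection $(F_z)$ is the *design*, and $h$ is an upper bound on all $p_{kz}$.

**Assumption 1.** $Y(k)=\mu(k)+U_k$, $V\in\mathbf V(D,Z)$ almost surely, and $E[U_k\mid D,Z,V]=\lambda(V)$ for all $k$, where $\lambda$ is 1-Lipschitz.

**Assumption 2.** $V\mid Z\sim U[0,1]$.

Assumption 1 is the model of HK's Section 4.1 with a common Lipschitz control function. The function $\mu$ is unrestricted. Changing the Lipschitz constant rescales all widths proportionally.

**Definition 1 (Worst-Case Widths).** Fix a design. $W_C$ is the supremum of
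$$\big|[\mu(l)-\mu(k)]-[\tilde\mu(l)-\tilde\mu(k)]\big|$$
over levels $k,l$ and over pairs of structures that satisfy Assumption 1, have this design, and generate the same law of $(Y,D,Z)$. $W_I$ is the same supremum when both structures also satisfy Assumption 2.

For a binary instrument, put $t_k=F_0(k)$, $s_k=F_1(k)$ and $\delta_k=t_k-s_k$. The $\delta_k$ are the unnormalized *compliance weights* of Angrist and Imbens (1995).

**Assumption 3.** $Z\in\{0,1\}$, $p_{k1}>0$ for all $k$, and $\delta_k>0$ for $0<k<K$.

Suppose that the support of $D$ given $Z=0$ is $\{1,\dots,n\}$. We then let $\delta(\cdot)$ interpolate the points $(t_k,\delta_k)$, $0\le k\le n$, linearly, and put
$$T(v)=v-\delta(v).$$
The map $T$ sends $\mathbf V(k,0)$ affinely onto $\mathbf V(k,1)$ for $k\le n$.

### 2.1 Motivating Examples

**Example 1 (Proportional Design).** Let $h=1/n$, $0<\varepsilon\le1/2$, and
$$D=\left\lceil \frac{V}{h(1-\varepsilon Z)}\right\rceil,\qquad Z\in\{0,1\}.$$
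The instrument raises the desired dose proportionally, and the dose is then rounded. Here $\delta(v)=\varepsilon v$. $\square$

**Example 2 (Ordered Logit).** Let $F_z(k)=\Lambda(c_k-\beta z)$, where $\Lambda$ is the logistic distribution function and $\beta>0$. Then
$$\delta_k=\frac{(1-e^{-\beta})\,t_k(1-t_k)}{1-t_k+e^{-\beta}t_k},$$
which is unimodal for any cutoffs $c_k$. $\square$

**Example 3 (Rounded Index).** Let $D=\lceil(\xi+\pi_Z)/h\rceil$, where $\xi$ has a positive Lipschitz density $f$ on $[0,1]$ given $Z$, and let $V$ be the rank of $\xi$. The cells have length $O(h)$. $\square$

## 3 Model Prediction

Under Assumption 1, the restrictions of HK's Theorem 2 read
$$\mu(k)+\min_{\mathbf V(k,z)}\lambda\ \le\ E[Y\mid D=k,Z=z]\ \le\ \mu(k)+\max_{\mathbf V(k,z)}\lambda .\tag{3.1}$$
Any solution can be realized by placing $V$ at a suitable point of each cell and setting $U_k=Y-\mu(D)$. Hence $W_C$ is the worst-case width of their bounds. Under Assumption 2, $V$ is uniform within each cell, so
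$$E[Y\mid D=k,Z=z]=\mu(k)+\operatorname{av}_{\mathbf V(k,z)}\lambda,\tag{3.2}$$
where $\operatorname{av}_J$ denotes the average over $J$. We study differences of solutions to (3.2).

**Definition 2 (Null Pairs).** Let $\Delta\in\mathbb R^K$ and let $g:[0,1]\to\mathbb R$ be Lipschitz. Then $(\Delta,g)$ is a *null pair* if $\Delta_k=\operatorname{av}_{\mathbf V(k,z)}g$ for every cell. It is a *weighted null pair* if, for some $w>0$ with $\log w$ Lipschitz on $\mathbb R\times[0,1]$, every cell satisfies
$$\int_{\mathbf V(k,z)}\Psi(\Delta_k,v)\,dv=0,\qquad \Psi(a,v)\equiv\int_{g(v)}^a w(b,v)\,db .$$

Null pairs correspond to $w\equiv1$. The weights will cover the nonseparable model.

We write $\operatorname{osc}$ for maximum minus minimum, $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. In Lemmas 2 and 3, constants depend only on the Lipschitz constants of $g$ and $\log w$.

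**Lemma 1.** *Let $\mathcal N$ be the supremum of $\operatorname{osc}\Delta$ over null pairs with $g$ 1-Lipschitz. Then $\mathcal N\le W_I\le2\mathcal N$.*

**Lemma 2.** *Let $(\Delta,g)$ be a weighted null pair, and let $\Delta^z$ be the step function equal to $\Delta_k$ on $\mathbf V(k,z)$.*

*(i) Every cell contains a point $v_{kz}$ with $g(v_{kz})=\Delta_k$.*

*(ii) $|\int_J(g-\Delta^z)|\lesssim h^2$ for every $z$ and every interval $J\subseteq[0,1]$.*

Part (ii) is the first source of improvement. Under (3.1), each switch of the instrument costs $h$, so $N$ switches cost $Nh$. Under (3.2), one can instead follow the average of $g$ over an interval of length $\rho$. If the switches preserve this length, the cost is $\rho+Nh^2/\rho$, whose minimum has order $\sqrt N\,h$.

The second source is that, for a null pair,
$$\sum_{j<k}\delta_j(\Delta_{j+1}-\Delta_j)=\int_{s_k}^{t_k}(\Delta_k-g(v))\,dv .$$
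At $k=K$, this says that the Angrist–Imbens average is identified. For other $k$, it says that each partial sum of that average is nearly identified. The next two lemmas give the resulting bound and a converse.

**Lemma 3.** *Under Assumption 3, every weighted null pair satisfies, for $1\le k\le l<K$,*
$$|\Delta_{l+1}-\Delta_k|\lesssim h+\max_{k\le j\le l}\delta_j+\sum_{j=k+1}^l\left(|\delta_j-\delta_{j-1}|+h\left|\log\frac{\delta_j}{\delta_{j-1}}\right|\right).$$

**Lemma 4.** *Suppose Assumption 3 holds, $t_k=kh$ for $k\le\ell$, and $0<\delta_1\le\dots\le\delta_\ell\le h/2$. Then*
$$W_I\gtrsim h\sum_{k=2}^\ell\left(1-\frac{\delta_{k-1}}{\delta_k}\right).$$

## 4 Identification

We first determine $W_C$ within a factor of four. This result does not need ordered selection. Let the cells be any finite family of compact boxes in $\mathbb R^p$, with centers $c_{kz}$ and $\ell^1$-radii $r_{kz}$. Read Assumption 1 in the $\ell^1$ norm.

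Form a graph on the treatment levels and the points of $\mathbb R^p$. Join points $v,v'$ by an edge of length $\|v-v'\|_1$. For each cell, join $k$ to $c_{kz}$ by an edge of length $r_{kz}$. Let $d$ be the shortest-path distance. It is an analog of the warped metric of Roe (2005).

**Theorem 1.** $\ \tfrac12\max_{k,l}d(k,l)\le W_C\le2\max_{k,l}d(k,l)$.

From here on, $h$ is below a threshold that depends only on the same quantities as the implied constants.

### 4.1 Unimodal Compliance Weights

Let $\Gamma=\log(\max_j\delta_j/\min_j\delta_j)$, where $j$ ranges over $1,\dots,K-1$. The constants in the next theorem are absolute.

**Theorem 2.** *Consider designs that satisfy Assumption 3 and have unimodal $(\delta_k)$.*

*(i) Every such design has $W_I\lesssim\sqrt h+h\Gamma$.*

*(ii) For $h=1/n$, there is such a design with $\Gamma\le\log n$ and $W_I\gtrsim\sqrt h$.*

*(iii) For $h=1/n$ and each value $0\le\Gamma\le(n-1)\log2$, there is such a design with $W_I\gtrsim h\Gamma$.*

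The hypotheses of part (i) concern only the observed first stage. They restrict the shape of the compliance weights but not their scale. Parts (ii) and (iii) show that neither term of the bound can be reduced.

### 4.2 Instrument Strength

**Definition 3 (Regular Designs).** Fix $A\ge1$ and let $0<\varepsilon\le1/(2A)$. A design is *regular with strength $\varepsilon$* if it satisfies Assumption 3, the support of $D$ given $Z=0$ is $\{1,\dots,n\}$, and
$$|\delta'|\le A\varepsilon\ \text{ a.e.},\qquad \delta(v)\ge\varepsilon\min\{v,1-v\}.$$

Example 1 is regular with $A=1$. Example 2 with $\beta\le0.4$ is regular with $A=6$ and $\varepsilon=(1-e^{-\beta})/4$. Define
$$\omega_C=\frac h\varepsilon\log\Big(1+\frac\varepsilon h\Big),\qquad \omega_I=h\log\frac1h+\frac h{\sqrt\varepsilon}\log\Big(1+\frac{\varepsilon^{3/2}}h\Big).$$

**Theorem 3.** *For regular designs, the following statements hold with constants that depend only on $A$.*

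*(i) $W_C\lesssim\omega_C$ and $W_I\lesssim\omega_I$.*

*(ii) If $p_{k0}\ge h/A$ for $k\le n$, then $W_C\asymp\omega_C$.*

*(iii) If $p_{k0}=h$ for $k\le n$, $\delta'\ge\varepsilon$, and $\delta'$ has total variation at most $A$, then $W_I\asymp\omega_I$.*

Example 1 satisfies all these conditions, so both orders are exact there, uniformly in $\varepsilon$.

With $x=\varepsilon^{3/2}/h$, the second term of $\omega_I$ equals $h^{2/3}x^{-1/3}\log(1+x)$. Hence every regular design has $W_I\lesssim h^{2/3}$, and Example 1 attains this order at $\varepsilon=h^{2/3}$. For $\varepsilon\le h$, that example has $W_I\asymp h\log(1/h)$ and $W_C\asymp1$. The latter is the order delivered by the Lipschitz restriction with no instrument at all.

**Remark 1.** The worst cases do not require unusual conditional means. The lower bound in Theorem 1 occurs at the means generated by $\mu=0$ and $\lambda(v)=v/2$ under Assumption 2. By linearity, the bounds defined by (3.2) have width between $\mathcal N$ and $2\mathcal N$, for the worst pair of levels, whenever the true $\lambda$ is $\frac12$-Lipschitz.

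## 5 Applications and Extensions

### 5.1 An Index Model with Several Instrument Values

We return to Example 3. Let $Z\in\{0,\dots,m+1\}$, so that there are $M=m+2\ge3$ values. Let
$$\pi_0=0,\qquad \pi_{m+1}=a\in(0,1/4],\qquad \pi_i=a\alpha_i\quad(1\le i\le m),$$
with $\alpha\in(0,1)^m$. Write $\|x\|$ for the distance from $x$ to the nearest integer. The vector $\alpha$ is *badly approximable* if $\max_i\|q\alpha_i\|\gtrsim q^{-1/m}$ for all integers $q\ge1$.

We say that the cutoffs are *separated* if the points $kh-\pi_z$ in $(0,1)$, indexed by $(k,z)$, are at least $h/A$ from each other and from $0$ and $1$. This holds except for a set of values of $1/h$ with upper density $O(M^2/A)$.

**Theorem 4.** *Suppose $\alpha$ is badly approximable and the cutoffs are separated. With constants depending on $(f,a,\alpha,A)$,*
$$W_C\asymp h^{\frac{M-2}{M-1}},\qquad W_I\asymp h^{\frac{2M-4}{2M-3}}.$$
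*The upper bounds do not require separation.*

Thus (3.1) needs $2M-2$ instrument values to reach the order that (3.2) reaches with $M$.

### 5.2 Nonseparable Outcomes

**Assumption 4.** Fix $L\ge2$. We have $Y(k)=\mu(k,U)$, where each $\mu(k,\cdot)$ is an increasing $L$-Lipschitz bijection of $\mathbb R$. Also $V\in\mathbf V(D,Z)$ almost surely and $U\perp(D,Z)\mid V$. The function $R(u,v)=\Lambda^{-1}(F_{U|V}(u\mid v))$ satisfies $1/L\le\partial_uR\le L$, and both $R$ and $\partial_uR$ are $L$-Lipschitz.

The effect of interest is now $\tau_{kl}(y)=\mu(l,\mu^{-1}(k,y))-y$. It is the gain from moving to level $l$ for a person whose outcome at level $k$ is $y$. Define $W_C$ and $W_I$ as before, using $|\tau_{kl}(y)-\tilde\tau_{kl}(y)|$ and taking the supremum over $y$ as well.

**Theorem 5.** *Theorems 2–4 remain true when Assumption 4 replaces Assumption 1, with constants that also depend on $L$.*

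## 6 Concluding remarks

The length of a set-valued control function does not by itself determine the width of the bounds. The width also depends on how errors accumulate as the instrument links one treatment level to another. Independence of the instrument and the control slows this accumulation, and our lower bounds show the limit of that gain.

These are population results, and a weak instrument still makes the restrictions hard to estimate. We have not determined the joint rate in the sample size and $h$. For the ordered logit model, we have proved the upper bound on $W_I$ but not a matching lower bound.

## References

Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *Journal of the American Statistical Association* 90.

Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation*. Cambridge University Press.

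Chesher, A. (2005). Nonparametric identification under discrete variation. *Econometrica* 73.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Han, S. and H. Kaido (2024). Set-valued control functions. arXiv:2403.00347, revised 2026.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77.

Ishihara, T. (2021). Partial identification of nonseparable models using binary instruments. *Econometric Theory* 37.

Jun, S. J., J. Pinkse and H. Xu (2011). Tighter bounds in triangular systems. *Journal of Econometrics* 161.

Liu, C. (2026). Lost in the bins: Treatment effects with discretized covariates. arXiv:2611.14789.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86.

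Newey, W. K., J. L. Powell and F. Vella (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Roe, J. (2005). Warped cones and property A. *Geometry & Topology* 9.

Rose, E. K. and Y. Shem-Tov (2021). How does incarceration affect reoffending? Estimating the dose-response function. *Journal of Political Economy* 129.

Tan, J., J. Blanchet and V. Syrgkanis (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Vohra, V. and J. Goldin (2024). Identifying the cumulative causal effect of a non-binary treatment from a binary instrument. NBER Working Paper 32425.

## Appendix A: Proofs

By Lemmas 1 and 2(i), an upper bound on $W_I$ follows from a bound on $\operatorname{osc}\Delta$ or $\operatorname{osc}g$. We prove all such bounds for weighted null pairs. For a lower bound, it suffices to construct a null pair with $\operatorname{Lip}g\lesssim1$. Then $W_I\gtrsim\operatorname{osc}\Delta\ge\operatorname{osc}g-O(h)$.

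Two constructions use the function
$$\psi(x)=(1-|x|)(1-3|x|)\,1\{|x|\le1\}.$$
It is 4-Lipschitz, satisfies $\psi(0)=1$ and $|\psi|\le1$, and integrates to zero on both $[-1,0]$ and $[0,1]$.

### A.1 Proofs of Theorems 1–5

**Proof of Theorem 1.** Take two observationally equivalent structures. The mean $E[Y\mid D=k,Z=z]$ is within $r_{kz}$ of both $\mu(k)+\lambda(c_{kz})$ and $\tilde\mu(k)+\tilde\lambda(c_{kz})$. Consider the function equal to $\mu-\tilde\mu$ on levels and to $\tilde\lambda-\lambda$ on points. Along any edge it changes by at most twice the edge length. This gives the upper bound.

For the lower bound, fix $l$ and put $G=d(l,\cdot)$. For $\eta=\pm1/4$, let
$$\lambda_\eta(v)=\tfrac12\mathbf 1'v+\eta G(v),\qquad \mu_\eta(k)=-\eta G(k).$$
Both functions $\lambda_\eta$ are 1-Lipschitz. On a cell, $|G(v)-G(k)|\le2r_{kz}$. Therefore
$$\mu_\eta(k)+\lambda_\eta(v)-\tfrac12\mathbf 1'c_{kz}$$
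is nonnegative at the top corner and nonpositive at the bottom corner. It vanishes at some point $v^\eta_{kz}$ of the cell.

Set $V=v^\eta_{DZ}$ and $U_k=\lambda_\eta(V)+e$, where $e$ is standard logistic and independent of $(D,Z)$. Both structures give $Y=\frac12\mathbf 1'c_{DZ}+e$. Their contrasts between $k$ and $l$ differ by $d(k,l)/2$. $\square$

**Proof of Theorem 2.** (i) If all $\delta_j\le\sqrt h$, Lemma 3 and unimodality give the result. Otherwise $\{j:\delta_j>\sqrt h\}=\{a,\dots,b\}$ for some $a\le b$. Lemma 3 bounds the oscillation of $\Delta$ on $\{1,\dots,a\}$ and on $\{b+1,\dots,K\}$ by $O(\sqrt h+h\Gamma)$.

Let $a<k\le b+1$. The point $v_{k1}$ lies in some cell $\mathbf V(k',0)$, so $|\Delta_k-\Delta_{k'}|\lesssim h$. For $h\le1/4$,
$$t_{k'-1}\le v_{k1}\le s_{k-1}+h\le t_{k-1}-\sqrt h/2 .$$
Repeating this step reaches $\{1,\dots,a\}$ within $2/\sqrt h$ steps. The total change in $\Delta$ is $O(\sqrt h)$.

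(ii) Let $t_k=kh$ for $k\le n$. Put $a_j=1+j(j+1)/2$, and let $N\asymp\sqrt n$ be the largest $j$ with $a_j<n$. Define the blocks
$$B_j=[(a_j-1)h,(a_j+1)h],\qquad 1\le j\le N,$$
which have disjoint interiors. Let $\delta(0)=0$, and let $\delta$ have slope $1/2$ on $[0,h]$ and on the blocks, and slope zero elsewhere. Then $\delta(a_jh)=jh$, so $T(a_jh)=a_{j-1}h$.

Since $\delta(1)=(2N+1)h/2$, we complete the design with $2N+1$ top levels. Each has probability $h/2$ under $Z=1$ and zero under $Z=0$. The weights are unimodal, and $\Gamma=\log(2N+1)\le\log n$.

Define
$$\gamma(v)=h\sum_{j=1}^N\psi(v/h-a_j),\qquad g=\sum_{i\ge0}\gamma\circ T^i .$$
The sum is finite, because $\gamma=0$ on $[0,h]$ and $T(v)\le v-h/2$ for $v\ge h$. We have $T'\le1$, and each visit to a block halves the derivative of all later iterates. Thus $|g'|\le4(1+\frac12+\frac14+\cdots)=8$ almost everywhere.

The function $g-g\circ T=\gamma$ averages to zero on each cell $\mathbf V(k,0)$. Since $T$ is affine there, $g$ and its cell averages form a null pair. Finally, $g(a_Nh)-g(0)=Nh\asymp\sqrt h$.

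(iii) Let $t_k=kh$ and $\delta_k=(h/2)\vartheta^{n-k}$ for $1\le k\le n$, where $\vartheta=e^{-\Gamma/(n-1)}\in[1/2,1]$. Add one top level with probability $h/2$ under $Z=1$. Lemma 4 gives $W_I\gtrsim h(n-1)(1-\vartheta)\ge h\Gamma/2$. $\square$

**Proof of Theorem 3.** Throughout, $1/2\le T'\le3/2$, $T'=1+O(\varepsilon)$, and $\delta(v)\le A\varepsilon v$.

*Step 1: Counting switches.* Let $0<\theta<1/2$, and suppose $\delta\ge\varepsilon\theta$ on $[\theta,x]$. On $[T(v),v]$ we have $\delta\le\frac32\delta(v)$, so $\int_{T(v)}^vdu/\delta(u)\ge2/3$. Hence the number of steps that a $T$-orbit starting in $[\theta,x]$ needs to fall below $\theta$ is at most
$$1+\frac32\int_\theta^1\frac{du}{\varepsilon\max\{\theta,\min(u,1-u)\}}\lesssim\frac1\varepsilon\log\Big(1+\frac1\theta\Big).\tag{A.1}$$

*Step 2: The order of $W_C$.* If $\varepsilon\le2h$, then $\omega_C\asymp1$ and the upper bound is immediate. Otherwise put $\theta=h/\varepsilon$. From any point of $[0,1]$, move a distance at most $\theta$ into $[\theta,1-\theta]$, apply $T$ until the orbit falls below $\theta$, and then move to $0$. Since $d(v,T(v))\le2h$, (A.1) bounds the length of this path by $O(\omega_C)$. Every level is within $h$ of a point, so Theorem 1 gives $W_C\lesssim\omega_C$.

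For (ii), put
$$G(v)=\frac1{4A^2}\int_0^v\frac{h\,du}{h+\varepsilon u},$$
extended as a constant on each side of $[0,1]$. Assign the value $G(c_{k1})$ to level $k$. For $k\le n$ we have $c_{k1}=T(c_{k0})\ge c_{k0}/2$, so
$$|G(c_{k0})-G(c_{k1})|\le\frac{1}{4A^2}\cdot A\varepsilon c_{k0}\cdot\frac{2h}{\varepsilon c_{k0}}=\frac h{2A}\le r_{k0}.$$
Thus this function is 1-Lipschitz for $d$. The distance between the first and last levels is therefore at least $(\omega_C-h)/(4A^2)$. This suffices, because $\omega_C\ge2h$ when $h\le1/4$.

*Step 3: The upper bound on $W_I$.* For any interval $J\subseteq[0,1]$,
$$\operatorname{osc}_Jg\lesssim\sup_J\delta+\varepsilon|J|+h\log(1/h).\tag{A.2}$$
This is clear if $|J|\le3h$. Otherwise each point of $J$ is within $2h$ of some $t_k\in J\cap[h,1-h]$. At these points, $g(t_k)$ is within $O(h)$ of $\Delta_k$ and $\Delta_{k+1}$. Apply Lemma 3, using $\int_J|\delta'|\lesssim\varepsilon|J|$ and $\int_h^{1-h}|\delta'|/\delta\lesssim\log(1/h)$.

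Put $\rho=h/\sqrt\varepsilon$ and $\theta=\rho/\varepsilon$, so that
$$\omega_I=h\log(1/h)+\rho\log(1+1/\theta).$$
If $\theta\ge1/2$, the last term has order $\varepsilon$, and (A.2) with $J=[0,1]$ suffices.

Suppose $\theta<1/2$. By (A.2), the oscillation of $g$ on $[0,\theta]$ is $O(\omega_I)$. If $\delta<\rho$ somewhere on $[1-\theta,1]$, then $\delta\le(A+1)\rho$ on that interval, and the same oscillation bound holds there. In that case put $x=1-\theta$, and otherwise put $x=1$. In both cases $\delta\ge\rho=\varepsilon\theta$ on $[\theta,x]$.

For $v\ge\rho$, define $\bar g(v)=\operatorname{av}_{[v-\rho,v]}g=g(v)+O(\rho)$. Let $v\ge\theta$ and $J=[v-\rho,v]$. Then $T(v)\ge\theta/2\ge\rho$, and
$$\begin{aligned}
\bar g(v)&=\operatorname{av}_J\Delta^0+O(h^2/\rho),\\
\operatorname{av}_J\Delta^0&=\operatorname{av}_{T(J)}\Delta^1+O(\varepsilon\rho),\\
\operatorname{av}_{T(J)}\Delta^1&=\operatorname{av}_{T(J)}g+O(h^2/\rho),\\
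\operatorname{av}_{T(J)}g&=\bar g(T(v))+O(\varepsilon\rho).
\end{aligned}$$
The first and third lines follow from Lemma 2(ii). The second uses $\Delta^1\circ T=\Delta^0$, $T'=1+O(\varepsilon)$, and $\operatorname{osc}_J\Delta^0\lesssim\rho+h\lesssim\rho$. The fourth holds because $T(J)$ has right endpoint $T(v)$ and length $\rho(1+O(\varepsilon))$.

Since $h^2/\rho=\varepsilon\rho$, each application of $T$ changes $\bar g$ by $O(\varepsilon\rho)$. By (A.1), every value of $g$ on $[\theta,x]$ is within $O(\rho\log(1+1/\theta))$ of a value on $[0,\theta]$. This completes (i).

*Step 4: The lower bound on $W_I$ when $\varepsilon\le h\log(1/h)$.* Here $\omega_I\asymp h\log(1/h)$, because the second term of $\omega_I$ is at most $\varepsilon$. Let $\ell=\min\{n,\lfloor1/(2A\varepsilon)\rfloor\}$, which is at least $\sqrt n$ for small $h$. For $k\le\ell$, we have $\delta_k\le A\varepsilon kh\le h/2$ and $\delta_k-\delta_{k-1}\ge\varepsilon h$. Lemma 4 gives
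$$W_I\gtrsim h\sum_{k=2}^\ell\frac1{Ak}\gtrsim h\log(1/h).$$

*Step 5: Choice of an orbit when $\varepsilon>h\log(1/h)$.* Put $\sigma=\min\{\varepsilon/4,h/\sqrt\varepsilon\}\ge h$. The second term of $\omega_I$ has order $\sigma\log(\varepsilon/\sigma)$. This quantity is also at least of order $h\log(1/h)$. That is clear if $\sigma=\varepsilon/4$. Otherwise, either $\varepsilon\le h^{1/3}$ and $\sigma\ge h^{5/6}$, or $\varepsilon>h^{1/3}$ and $\varepsilon/\sigma\ge h^{-1/2}$. Thus $\omega_I\asymp\sigma\log(\varepsilon/\sigma)$.

Define
$$\mathcal G=\{v:\ \sigma\le\delta(v)\le\varepsilon/2,\ \operatorname{dist}(\delta(v),h\mathbb Z)\ge h/4\}.$$
For $y\ge h$, at least a quarter of $[y,2y]$ is at distance at least $h/4$ from $h\mathbb Z$. Substituting $y=\delta(v)$ and summing over dyadic intervals gives
$$\int_{\mathcal G}\frac{dv}{\delta(v)}\gtrsim\frac1\varepsilon\log\frac\varepsilon\sigma .$$

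We now use Denjoy's classical distortion argument. The intervals $J_j=(T^{j+1}(1),T^j(1)]$ partition $(0,1]$. Hence the oscillation of $\log(T^j)'$ on $J_0$ is at most the total variation of $\log T'$, which is at most $2A$. If $v_0$ is uniform on $J_0$, then $v_j=T^j(v_0)$ has density at least $e^{-2A}/|J_j|$ on $J_j$. Also $|J_j|\le2\delta(v)$ for $v\in J_j$. Taking expectations, we can fix $v_0$ so that
$$\mathcal J=\{j:v_j\in\mathcal G\}\quad\text{satisfies}\quad|\mathcal J|\gtrsim\varepsilon^{-1}\log(\varepsilon/\sigma).$$

*Step 6: Construction of the null pair.* Let $r=\sigma/(16A)$ and define
$$\gamma(x)=\varepsilon r\sum_{j\in\mathcal J}\psi\Big(\frac{x-v_{j+1}}r\Big),\qquad g_1=\sum_{i\ge1}\gamma\circ T^i .$$
For $j\in\mathcal J$, both neighbors of $v_{j+1}$ in the orbit are at least $\sigma/2$ away. The summands of $\gamma$ therefore have disjoint supports in $(0,1)$, each containing exactly one orbit point. Since $T'\le1-\varepsilon$,
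$$\operatorname{Lip}g_1\le4\varepsilon\sum_{i\ge1}(1-\varepsilon)^i\le4,\qquad g_1(v_0)-g_1(0)=\varepsilon r|\mathcal J|\gtrsim\omega_I .$$
From $g_1-g_1\circ T=\gamma\circ T$, we obtain
$$\operatorname{av}_{\mathbf V(k,0)}g_1-\operatorname{av}_{\mathbf V(k,1)}g_1=\operatorname{av}_{\mathbf V(k,1)}\gamma,\qquad k\le n.\tag{A.3}$$

It remains to remove this discrepancy. The primitive $\Phi(x)=\int_0^x\gamma$ vanishes outside the supports of the summands, and $|\Phi|\le2\varepsilon r^2\le h^2$. Suppose $\Phi(s_k)\ne0$ with $k\le n$. Then $|t_k-v_j|\le2r$ for some $j\in\mathcal J$, so
$$|\delta_k-\delta(v_j)|\le2A\varepsilon r\le h/8.$$
Hence $s_k=kh-\delta_k$ is at least $h/8$ from $h\mathbb Z$. The points $s_0,\dots,s_n$ are at least $h/2$ apart.

Take a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and put
$$B(x)=\sum_{k\le n}\Phi(s_k)\,\chi\big(8(x-s_k)/h\big).$$
Then $B(t_k)=0$ and $B(s_k)=\Phi(s_k)$ for $k\le n$. Also $|B'|\lesssim h$ and $|B''|\lesssim1$. By (A.3), $g=g_1+B'$ has equal averages on $\mathbf V(k,0)$ and $\mathbf V(k,1)$ for $k\le n$. The remaining levels have only one cell. Thus $g$ defines a null pair with $\operatorname{Lip}g\lesssim1$ and $\operatorname{osc}g\ge c\,\omega_I-O(h)$. Since $\omega_I\ge h\log(1/h)$, this proves (iii). $\square$

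**Proof of Theorem 4.** We work on the scale of $\xi$. This changes Lipschitz constants, and hence widths, by bounded factors. It multiplies the weight in Definition 2 by $f$, so Lemma 2 still applies.

We use two classical facts about a badly approximable $\alpha$ (Cassels, 1957, Chapters I and V).

(a) For each $Q\ge1$, there is an integer $q\asymp Q$ with $\max_i\|q\alpha_i\|\le Q^{-1/m}$. Dirichlet's theorem gives such a $q\le Q$, and bad approximability forces $q\gtrsim Q$.

(b) For each $N\ge1$ and $y\in\mathbb R$, there is $\nu\in\mathbb Z^m$ with $\max_i|\nu_i|\le N$ and $\|\nu'\alpha-y\|\lesssim N^{-m}$. This is the transference theorem.

*Upper bounds.* Any point of $[0,1]$ can be moved into $[0,a)$ by at most $1/a$ shifts of $-a$. Adding $\pm\pi_i$ modulo $a$ then takes at most two shifts within $[0,2a)$. By (b), $O(N)$ shifts bring any point within $O(N^{-m})$ of $a/2$.

Each shift has $d$-length at most $2h$. Thus $W_C\lesssim Nh+N^{-m}$, and we take $N\asymp h^{-1/(m+1)}$.

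Next, $\Delta^z(x)=\Delta^0(x+\pi_z)$ wherever both sides are defined. By Lemma 2(ii), each shift changes $\operatorname{av}_{[x,x+\rho]}g$ by $O(h^2/\rho)$. If $\rho\le1/2$ and the starting point is in $[0,1-\rho]$, all these intervals stay in $[0,1]$. Hence
$$\operatorname{osc}g\lesssim\rho+Nh^2/\rho+N^{-m}.$$
Take $N\asymp h^{-2/(2m+1)}$ and $\rho=h\sqrt N$.

*Lower bound on $W_C$.* Apply (a) with $Q=h^{-m/(m+1)}$. The function $G(x)=(a/q)\|qx/a\|$ is 1-Lipschitz, and
$$|G(x+\pi_z)-G(x)|\lesssim Q^{-1-1/m}=h.$$
Assign the value $G(kh)$ to level $k$. It differs from $G(c_{kz})$ by $O(h)$, while separation gives $r_{kz}\ge h/(2A)$. The resulting function is therefore $O(1)$-Lipschitz for $d$. Its oscillation over levels is at least $a/(2q)-2h\gtrsim1/Q$. Theorem 1 gives the claim.

*Lower bound on $W_I$.* Apply (a) with $Q=h^{-2m/(2m+1)}$. For a unit vector $b\in\mathbb R^{M+1}$, define
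$$\varphi(x)=\frac1q\sum_{j=1}^{M+1}b_j\cos\frac{2\pi jqx}a,\qquad \Delta_k=\operatorname{av}_{[(k-1)h,kh]}\varphi,\qquad E_z(x)=\int_0^x(\Delta^z-\varphi)f .$$
Then $\operatorname{Lip}\varphi\lesssim1$. The $M$ numbers $E_z(1)$ are linear in $b$, so we can choose $b$ to make them all zero.

We claim that $|E_z|\lesssim h^2$. The function $\Delta^z(x)-\varphi(x+\pi_z)$ is $O(h)$ and averages to zero on every untruncated cell, so its primitive is $O(h^2)$. The function $\varphi(x+\pi_z)-\varphi(x)$ has a primitive of size $O(q^{-2}Q^{-1/m})=O(h^2)$. Integration by parts against the Lipschitz function $f$ proves the claim.

By separation, disjoint bumps as in Step 6 above give a function $B$ that equals $E_z$ at each cutoff of each $z$. It can be chosen with $B(0)=B(1)=0$, $|B'|\lesssim h$ and $|B''|\lesssim1$. Put $g=\varphi+B'/f$. Then $\operatorname{Lip}g\lesssim1$, and $\int gf=\Delta_k\int f$ over every cell of level $k$. On the scale of $V$, this is a null pair.

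Over a period, $q\varphi$ has mean zero and mean square $1/2$. Therefore $\operatorname{osc}\Delta\ge1/(\sqrt2\,q)-O(h)\gtrsim1/Q$. $\square$

**Proof of Theorem 5.** *Upper bounds.* Take two observationally equivalent structures, and fix $k$ and $y$. Put $u=\mu^{-1}(k,y)$ and $\Delta_j=\tilde\mu^{-1}(j,\mu(j,u))$. Then
$$|\tau_{kl}(y)-\tilde\tau_{kl}(y)|=|\tilde\mu(l,\Delta_l)-\tilde\mu(l,\Delta_k)|\le L|\Delta_l-\Delta_k|.$$
Define $g$ by $\tilde R(g(v),v)=R(u,v)$. It is $2L^2$-Lipschitz. Computing $P(Y\le\mu(j,u)\mid D=j,Z=z)$ in both structures gives
$$E[F(u\mid V)\mid D=j,Z=z]=E[\tilde F(\Delta_j\mid\tilde V)\mid D=j,Z=z].\tag{A.4}$$

By the intermediate value theorem, $R(u,v)=\tilde R(\Delta_j,\tilde v)$ for some $v,\tilde v$ in the cell. HK's containment inequalities for half-lines also imply this conclusion. It follows that $|\Delta_j-g(c_{jz})|\le2L^2r_{jz}$, so $W_C\lesssim\max d(k,l)$.

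Under Assumption 2, (A.4) says that $(\Delta,g)$ is a weighted null pair with $w=\Lambda'(\tilde R)\,\partial_u\tilde R$. The logarithm of this weight is $(L+L^2)$-Lipschitz. All the upper bounds on $W_I$ therefore apply.

*Lower bounds.* The structures in the proof of Theorem 1 satisfy Assumption 4. Hence $W_C\asymp\max d(k,l)$ in both models.

For $W_I$, take a null pair with $g$ 1-Lipschitz. Subtract a constant so that $|g|\le1/2$, and multiply the pair by a small absolute constant. For $|b|\le1/2$, define
$$H(u,b)=\Lambda^{-1}\big(\Lambda(u)+b\Lambda'(u)\big)=u+\log\frac{1+(1-\Lambda(u))b}{1-\Lambda(u)b}.$$
The function $H(u,b)-u$ vanishes at $b=0$ and has bounded derivatives of every order. Thus
$$\tilde R(u,v)=H(u,g(v)),\qquad \tilde\mu(k,u)=H(u,\Delta_k)$$
satisfy Assumption 4. Take $(\tilde U,V)$ independent of $Z$, with $V$ uniform. Then
$$P(\tilde Y\le H(u,\Delta_k)\mid D=k,Z=z)=\Lambda(u)+\Delta_k\Lambda'(u)=\Lambda(H(u,\Delta_k)).$$
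The outcome is standard logistic in every cell. This structure is therefore observationally equivalent to one with no treatment effect and no endogeneity. At $y=H(0,\Delta_k)$, however,
$$|\tilde\tau_{kl}(y)|=|H(0,\Delta_l)-H(0,\Delta_k)|\ge|\Delta_l-\Delta_k|,$$
because $\partial_bH(0,b)=4/(4-b^2)\ge1$. Hence $W_I\gtrsim\mathcal N$, and Lemma 1 transfers all the lower bounds. $\square$

### A.2 Proofs of Lemmas

**Proof of Lemma 1.** By (3.2), two observationally equivalent structures give the null pair $(\mu-\tilde\mu,\tilde\lambda-\lambda)$, whose second component is 2-Lipschitz. Thus $W_I\le2\mathcal N$.

Conversely, take a null pair with $g$ 1-Lipschitz. Let $V$ be uniform, and let $Y(k)\in\{-1,1\}$ have mean $g(V)-\Delta_k\in[-1,1]$ given $V$. Draw $Z$ independently of these variables. This structure has $\mu=-\Delta$ and $\lambda=g$, and $Y$ is a fair coin in every cell. The same observed law arises from $\mu=0$ and $\lambda=0$. $\square$

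**Proof of Lemma 2.** The continuous function $\Psi(\Delta_k,\cdot)$ has the sign of $\Delta_k-g$ and integrates to zero on the cell. This proves (i).

Only the values of $w$ on $g([0,1])\times[0,1]$ matter. After multiplication by a constant, $w$ is Lipschitz and bounded above and away from zero there. On a cell, $|\Delta_k-g|\lesssim h$ and
$$\Psi(\Delta_k,v)=(\Delta_k-g(v))\big(w(\Delta_k,v_{kz})+O(h)\big).$$
The integral of $\Delta_k-g$ over a whole cell is therefore $O(p_{kz}h^2)$. The interval $J$ consists of whole cells and at most two partial cells. Each partial cell contributes $O(h^2)$. Summing proves (ii). $\square$

**Proof of Lemma 3.** Normalize $w$ as above. For $0<j<K$, put
$$w_j=\int_0^1\!\!\int_0^1w\big((1-x)\Delta_j+x\Delta_{j+1},\ (1-y)s_j+yt_j\big)\,dx\,dy\asymp1 .$$
The points $v_{j1}$ are nondecreasing in $j$, so $\sum_j|\Delta_{j+1}-\Delta_j|\lesssim1$. The sequences $s_j$ and $t_j$ are also monotone. Hence $\sum_j|w_j-w_{j-1}|\lesssim1$.

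Let $k_z(v)$ be the level chosen by rank $v$ under $Z=z$. Then $k_0(v)\le k_1(v)$, and $k_0(v)\le j<k_1(v)$ if and only if $s_j<v\le t_j$. For $0<v\le t_k$, it follows that
$$\Psi(\Delta_{\min\{k_1(v),k\}},v)-\Psi(\Delta_{k_0(v)},v)=\sum_{j<k}1\{s_j<v\le t_j\}\int_{\Delta_j}^{\Delta_{j+1}}w(b,v)\,db .$$
Integrate over $[0,t_k]$. On the left, the second term integrates to zero, and the first integrates to zero over $[0,s_k]$. Thus
$$S_k\equiv\sum_{j<k}\delta_jw_j(\Delta_{j+1}-\Delta_j)=\int_{s_k}^{t_k}\Psi(\Delta_k,v)\,dv .$$
Adding the $k$th summand gives $S_{k+1}=\int_{s_k}^{t_k}\Psi(\Delta_{k+1},v)\,dv$. Both $v_{k1}$ and $v_{k+1,1}$ are within $h$ of $s_k$. Therefore
$$|S_k|+|S_{k+1}|\lesssim\delta_k(\delta_k+h),\qquad 0<k<K.\tag{A.5}$$

Summation by parts gives
$$\Delta_{l+1}-\Delta_k=\frac{S_{l+1}}{\delta_lw_l}-\frac{S_k}{\delta_kw_k}+\sum_{j=k+1}^lS_j\Big(\frac1{\delta_{j-1}w_{j-1}}-\frac1{\delta_jw_j}\Big).$$
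By (A.5), the first two terms are $O(h+\max_{k\le j\le l}\delta_j)$. Let $\underline\delta_j$ and $\overline\delta_j$ be the smaller and larger of $\delta_{j-1}$ and $\delta_j$. Then (A.5) gives $|S_j|\lesssim\underline\delta_j(\underline\delta_j+h)$. The $j$th summand is thus at most a constant times
$$(\underline\delta_j+h)\left(\frac{|\delta_j-\delta_{j-1}|}{\overline\delta_j}+|w_j-w_{j-1}|\right).$$
Use $\underline\delta_j\le\overline\delta_j$ and $1-\underline\delta_j/\overline\delta_j\le\log(\overline\delta_j/\underline\delta_j)$, and sum over $j$. $\square$

**Proof of Lemma 4.** Put $\Delta_1=0$ and $\Delta_k-\Delta_{k-1}=h(1-\delta_{k-1}/\delta_k)$ for $2\le k\le\ell$. Define $\bar\Delta_0=0$ and
$$\bar\Delta_k=\frac1{\delta_k}\sum_{j\le k}\Delta_j(\delta_j-\delta_{j-1}),\qquad 1\le k\le\ell .$$
Summation by parts gives
$$0\le\Delta_k-\bar\Delta_k=\frac1{\delta_k}\sum_{j=2}^k\delta_{j-1}(\Delta_j-\Delta_{j-1})\le\frac h{\delta_k}\sum_{j=2}^k(\delta_j-\delta_{j-1})\le h.$$

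Set $g=\bar\Delta_k$ on $[s_k,t_k]$. On $[t_{k-1},s_k]$, interpolate linearly between $\bar\Delta_{k-1}$ and $\bar\Delta_k$. Add a symmetric tent function on this interval so that $\operatorname{av}_{\mathbf V(k,0)}g=\Delta_k$. The interval has length at least $h/2$, and all the values involved differ by $O(h)$. Hence $\operatorname{Lip}g\lesssim1$. Moreover,
$$\int_{\mathbf V(k,1)}g=h\Delta_k-\delta_k\bar\Delta_k+\delta_{k-1}\bar\Delta_{k-1}=p_{k1}\Delta_k .$$
Finally, put $g=\bar\Delta_\ell$ on $[s_\ell,1]$ and $\Delta_k=\bar\Delta_\ell$ for $k>\ell$. This is a null pair, and $\Delta_\ell-\Delta_1=h\sum_{k=2}^\ell(1-\delta_{k-1}/\delta_k)$. Lemma 1 completes the proof. $\square$
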